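# Optimal Efficiency of Heuristic-Guided Planning in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a consistent heuristic, A\* is optimally efficient: apart from ties, every correct search algorithm must expand every node that A\* expands. We determine how much of this guarantee survives in an unknown Markov decision process (MDP) accessed through a simulator. Our benchmark is the number $N$ of simulator calls that the best sound algorithm needs to bound the optimal value of the given instance to accuracy $\varepsilon$. That algorithm may be designed with full knowledge of the instance. Let $n=NAH/\varepsilon$, where $A$ is the number of actions and $H$ is the horizon. On tree-structured MDPs, with any state space and any consistent heuristic, we give one planner that matches the benchmark to accuracy $3\varepsilon$ using $n^{O(\log n)}$ calls. We prove that $n^{\Omega(\log n)}$ calls are necessary. When paths may merge, we prove that optimal efficiency fails exponentially: there are MDPs with $n=\mathrm{poly}(H)$ on which every planner needs $2^H$ calls. Our planner repeatedly tightens the heuristic by greedy rollouts. The number of rounds is logarithmic in $N/\varepsilon$ and does not depend on the horizon.

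## 1 Introduction

Long horizons make sequential decisions expensive. Without prior knowledge, planning in a large MDP takes a number of simulator calls exponential in the horizon [1]. The usual remedy is a *heuristic*, a guess of the value of each state. For deterministic search, its benefit is understood exactly. Dechter and Pearl [2] proved that with a consistent heuristic, every correct forward search must expand all nodes that A\* expands, apart from ties. So one algorithm extracts everything that any such heuristic offers.

Much less is known when the dynamics are random and unknown. Cheng, Kolobov and Swaminathan [3] showed that a heuristic reduces reinforcement learning (RL) to a problem with a shorter horizon, at the price of a bias. They left open how to adapt to the heuristic's quality. Other guarantees analyze a particular algorithm under a particular assumption on the heuristic or the action gaps [4–8]. They do not say whether a different algorithm could have used the same heuristic far better. We ask:

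> Is there one algorithm that, on every MDP and with every consistent heuristic, is nearly as efficient as the best algorithm for that instance?

We answer this question in the simulator model. Let $N$ be the cost of the best sound algorithm for the instance (Section 2.2), and let $n=NAH/\varepsilon$.

| Transitions | State graph | Cost of one algorithm for all instances |
|---|---|---|
| deterministic | any | optimal, apart from ties [2] |
| stochastic | tree | $n^{\Theta(\log n)}$ (Theorems 4.1 and 5.2) |
| stochastic | any | at least $2^H$, even when $n=\mathrm{poly}(H)$ (Theorem 5.1) |

The upper bound assumes nothing about gaps, branching, smoothness or the error of the heuristic. Whenever any sound method can exploit a heuristic with polynomially many calls on a tree, ours does so with quasi-polynomially many. To our knowledge, it is the first guarantee of this kind for stochastic planning.

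We call the algorithm Heuristic Tightening (HuT). It starts from $U=h$, the heuristic, and repeats the update

$$
U(s)\leftarrow U(s)-\max_{\sigma}\ \sigma\left(F_\sigma(s)^2-\tfrac1{16}\right)_+ . \tag{1}
$$

Here $F_\sigma(s)$ is roughly the probability that a greedy rollout from $s$ loses $\sigma$ in value before it meets a competitive alternative that leads elsewhere. The update keeps $U$ a valid upper bound. If $U(s_0)$ stays high for many rounds, then apparently good policies spread over exponentially many trajectories. A reward could then be hidden from any algorithm with a small budget, so no such algorithm can prove a much better bound.

## 2 Preliminaries

### 2.1 Notation

An *instance* $\mathcal M$ is a finite-horizon MDP together with a heuristic $h:\mathcal S\to[0,1]$. The state space is any standard Borel space, the root $s_0$ is nonterminal, and there are $A\ge2$ actions. Each transition increases the depth of the state by one. All states at depth $H$ are terminal, and earlier states may be. The return of an episode is the value of $h$ at its terminal state. Intermediate rewards can be recorded in the state, so $h$ plays the role of the $f$-value in A\*.

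We write $P_af(s)$ for the expectation of $f$ after action $a$ at $s$. We write $V^*$ and $Q^*$ for the optimal values, and $V^*(\mathcal M)=V^*(s_0)$. A function $U$ is *consistent* if it equals $h$ at terminal states and $U\ge P_aU$ elsewhere, for all $a$. Backward induction then gives $U\ge V^*$. In every instance, $h$ is consistent.

An instance is a *tree* if each state other than $s_0$ has a unique parent state. Different actions may share children. Any MDP unfolds into a tree by recording the visited states.

For nonnegative vectors $p,p'$, let $\delta(p,p')=\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$. Throughout, $0<\varepsilon\le1/2$.

### 2.2 Setup: Competing with Every Sound Algorithm

An algorithm is given $A$, $H$ and the root. A *call* names a nonterminal state already seen and an action. It returns a sampled successor, its heuristic value, and whether it is terminal.

**Definition 2.1.** A *bounder* with budget $N$ makes at most $N$ calls and outputs a number $u$. It is *$\varepsilon$-sound* if $\Pr[u\ge V^*(\mathcal M')-\varepsilon]\ge0.9$ on every instance $\mathcal M'$. It *proves $v$ on $\mathcal M$* if $\Pr[u\le v]\ge0.9$ on $\mathcal M$. We let $N(\mathcal M,\varepsilon)$ be the least budget of an $\varepsilon$-sound bounder that proves $V^*(\mathcal M)+\varepsilon$ on $\mathcal M$.

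The minimizing bounder may have a full description of $\mathcal M$ built in. It must only avoid being fooled by other instances. As in [2], we measure the work needed to rule out anything better, since a tailored algorithm already knows a good policy.

The benchmark covers all correct value estimators. Suppose an estimator is $\varepsilon$-accurate with probability $0.95$ on every instance and makes $T$ calls in expectation on $\mathcal M$. Stopping it after $20T$ calls with output $1$ shows that $N(\mathcal M,\varepsilon)\le\lceil20T\rceil$.

## 3 Heuristic Tightening

### 3.1 Algorithm

**The empirical tree.** HuT works on a finite random tree $\widehat{\mathcal M}$, which it generates only where needed. Nodes are sequences of states. To expand a node $s$, draw $m$ successors for each action. Samples at $s$ with the same label become the same child, even if they come from different actions.

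For each action, replace the samples with the largest $h$, one at a time, by a terminal child $\bot$ with $h(\bot)=0$. Stop once the average of $h$ is at most $h(s)$. The resulting empirical distributions are the transitions of $\widehat{\mathcal M}$, and $h$ is consistent for them.

**One round.** Let $U$ be consistent on a finite tree, and fix a scale $\sigma\in(0,1]$. At a nonterminal node $s$, define

$$
g(s,a)=U(s)-P_aU(s),\qquad \mu(s)\in\arg\min_a g(s,a),\qquad g(s)=g(s,\mu(s)).
$$

Let $\delta(s,a)=\delta\big(P(\cdot|s,a),P(\cdot|s,\mu(s))\big)$, which lies in $[0,2]$. Call $a$ *competitive* if $g(s,a)-g(s)\le6\sigma\,\delta(s,a)$. The greedy action is always competitive. Put

$$
\rho(s)=\max_{a\text{ competitive}}\delta(s,a),\qquad
\alpha(s)=\min\{1,g(s)/\sigma\},\qquad
\kappa(s)=\min\{1,24\rho(s)\}.
$$

A rollout at $s$ stops with output $1$ with probability $\alpha(s)$. Otherwise it stops with output $0$ with probability $\kappa(s)$. Otherwise it takes action $\mu(s)$ and continues. At a terminal node it outputs $0$. Its mean $F_\sigma$ vanishes at terminal nodes and elsewhere satisfies

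$$
F_\sigma=\alpha+(1-\alpha)(1-\kappa)P_\mu F_\sigma. \tag{2}
$$

Finally, let $D_\sigma=\sigma(F_\sigma^2-\frac1{16})_+$.

**Algorithm 1 (HuT).** The input is $A,H,N,\varepsilon$. Set

$$
i=\left\lceil193\ln\frac{4\sqrt{10N}}{\varepsilon}\right\rceil,\qquad r=3200\,i,\qquad
\eta=\frac{\varepsilon}{8rH},\qquad m=\left\lceil300^2\left(N^2+\frac H\varepsilon\right)^2\right\rceil .
$$

Let $\Sigma$ be the set of powers of two in $[\eta,1]$, and let $R=\lceil2\eta^{-2}\ln(200r|\Sigma|(Am+1)^H)\rceil$.

1. Set $U_0=h$ on $\widehat{\mathcal M}$. At terminal nodes, every $U_t$ equals $h$.
2. For $t=0,\dots,r-1$, define $U_{t+1}$ at a nonterminal node $s$ of depth $d$ as follows. For each $\sigma\in\Sigma$, estimate the quantity $F_\sigma(s)$ belonging to $U_t$ by the mean $\widehat F_\sigma(s)$ of $R$ rollouts. Set
$$
\widehat D(s)=\max_{\sigma\in\Sigma}\sigma\big(\widehat F_\sigma(s)^2-\tfrac1{16}\big)_+,\qquad
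U_{t+1}(s)=\min\big\{U_t(s),\ U_t(s)-\widehat D(s)+2\eta(H-d)\big\}.
$$
3. Evaluate $U_r(s_0)$ recursively, storing every value that is computed. Return the median over three independent runs.

If a failed estimate makes some $g(s)$ negative, use $\alpha(s)=0$ there.

### 3.2 HuT as Adaptive Horizon Shortening

The quantity $-g(s,a)$ is the potential-based shaping of the reward by $U$ [9]. Equation (2) evaluates the greedy policy under the state-dependent discount $(1-\alpha)(1-\kappa)$. So HuT, like the method of [3], combines reshaping with a shorter horizon. Here the horizon is chosen locally. A rollout runs for a long time where the competitive actions have nearly the same effect, and stops quickly where they diverge.

The input $N$ only sets the effort. HuT is told nothing about the quality of $h$. For example, sparse sampling to depth $d$ with $h$ at the leaves is a sound bounder for every $d$. On trees, HuT competes with all these depths at once.

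### 3.3 A Toy Example

Take a binary tree of depth $H\ge16$ with arbitrary returns at its leaves, and let $h=1$ at all inner states. Action $a\in\{\pm1\}$ moves to child $a$ with probability $\frac12+H^{-1/2}$. Lookahead to any depth below $H$ sees only the value $1$. Every set of states that contains a typical trajectory with probability $1/2$ is exponentially large.

Yet an algorithm that knows the returns can verify them along a few uniformly random paths. Lemma B.2 with $C=e^4$ gives $N(\mathcal M,\varepsilon)=\mathrm{poly}(H/\varepsilon)$. Theorem 4.1 therefore estimates the value in quasi-polynomial time, without that knowledge.

## 4 Theoretical Analysis

We first state the guarantee and then give the four steps behind it. Proofs are in Appendix A.

### 4.1 Optimal Efficiency on Trees

**Theorem 4.1.** *Let $n=NAH/\varepsilon$. HuT is an $\varepsilon$-sound bounder with budget $n^{O(\log(N/\varepsilon))}$. If $\mathcal M$ is a tree and some $\varepsilon$-sound bounder with budget $N$ proves $v$ on $\mathcal M$, then HuT proves $v+2\varepsilon$ on $\mathcal M$. In particular, it proves $V^*(\mathcal M)+3\varepsilon$ whenever $N\ge N(\mathcal M,\varepsilon)$.*

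The number of arithmetic operations obeys the same bound. HuT is sound on all MDPs, while its competitor only needs to be sound on trees.

### 4.2 Tightening Preserves Consistency

**Proposition 4.2.** *If $U$ is consistent on a finite tree, then so is $U-D$, where $D=\max_{\sigma\in\Sigma}D_\sigma$.*

The rollouts follow only the greedy action, but consistency concerns every action. The square in (1) makes up the difference. An action at Hellinger distance $\sqrt\delta$ from the greedy one can change the mean of $F_\sigma$ by order $\sqrt\delta$. The variance gained by squaring reduces the loss to order $\delta$ (Lemma B.1).

### 4.3 Progress against Every Hidden Guide

A *guide* $\nu$ assigns to each nonterminal node a sub-probability vector $\nu(\cdot|s)$ on its children. It will describe where a competitor spends its calls, and HuT never sees it. Put

$$
p(s,a)=\min\big\{1,\ 96\,\delta\big(P(\cdot|s,a),\nu(\cdot|s)\big)\big\}.
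$$

Consider a controller with $j$ lives, who loses one with probability $p(s,a)$ at each step. When its lives run out, it is paid the heuristic value of the state it reaches. Its optimal value $G_j$ equals $h$ if $j=0$ or the node is terminal. Otherwise

$$
G_j(s)=\max_a\big\{p(s,a)P_aG_{j-1}(s)+(1-p(s,a))P_aG_j(s)\big\}. \tag{3}
$$

Backward induction and the consistency of $h$ give $G_j\le G_{j-1}$.

**Proposition 4.3.** *Let $U\le h$ be consistent on a finite tree, let $\nu$ be any guide, and put $e_j=\max_s(U-G_j)(s)$. For every $j\ge1$,*

$$
\max_s\,(U-D-G_j)(s)\ \le\ \tfrac{399}{400}\,e_j+\tfrac1{400}\,e_{j-1}+\eta .
$$

Since $e_0=0$, after $O(j+\log(1/\varepsilon))$ rounds $U$ is at most about $G_j$. This holds for all guides simultaneously, whatever the horizon.

### 4.4 Hiding a Reward from a Competitor

For a set $\Gamma$ of nonterminal nodes, let $\mathcal M^\Gamma$ be the instance in which every action at each $s\in\Gamma$ leads to a new terminal child with return $h(s)$. The heuristic remains consistent. An algorithm cannot tell $\mathcal M^\Gamma$ from $\mathcal M$ until it makes a call in $\Gamma$.

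**Proposition 4.4.** *Let $\mathcal M$ be a finite tree, and let $w\ge0$ be weights on its nodes with total at most $N$. There are a guide $\nu$ and a set $\Gamma$ with $w(\Gamma)\le0.1$ such that, for $i$ as in Algorithm 1,*

$$
G_i(s_0)\le V^*(\mathcal M^\Gamma)+\varepsilon/4 .
$$

We apply this with $w(s)$ equal to the probability that the competitor makes a call at $s$. Its soundness then forces its output to be almost as large as $G_i(s_0)$.

### 4.5 Arbitrary State Spaces and Action Selection

**Proposition 4.5.** *(a) For every instance, $V^*(\widehat{\mathcal M})\ge V^*(\mathcal M)-\varepsilon$ with probability at least $0.99$.*

*(b) If $\mathcal M$ is a tree, the output of any bounder with budget $N$ has laws within total variation $0.01$ on $\mathcal M$ and on the random instance $\widehat{\mathcal M}$.*

Upper bounds also select actions. Let $\mathcal M_{s,a}$ be the instance rooted at $s$ in which the first action is forced to be $a$.

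**Corollary 4.6.** *Let $\mathcal M$ be a tree and $0<\zeta<1$. Suppose that whenever $Q^*(s,a)<V^*(s)-\zeta$, some $\varepsilon$-sound bounder with budget $N$ proves $V^*(s)-4\varepsilon$ on $\mathcal M_{s,a}$. At each visited state, compute for each action the median of $O(\log(A/\zeta))$ runs of HuT, and take the action with the largest median. This policy is $2H\zeta$-optimal.*

The hypothesis asks that bad actions can be refuted with a small margin. It corresponds to the exclusion of ties for A\*.

## 5 Hard Instances

Both lower bounds use instances that are easy to verify when their hidden parameters are known, but whose parameters are expensive to discover.

### 5.1 Merging Paths: An Exponential Gap

**Theorem 5.1.** *Let $H\ge1$, and let $A$ be a prime in $(10H,20H]$. For every $0.1$-sound bounder with budget less than $2^H$, there is an instance $\mathcal M$ with the following properties.*

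- *$V^*(\mathcal M)\le0.1$.*
- *$N(\mathcal M,\varepsilon)\le\mathrm{poly}(H/\varepsilon)$ for every $\varepsilon$.*
- *On $\mathcal M$, the bounder outputs at least $0.9$ with probability at least $0.9$.*

In these instances the state consists of a history of random inputs, which the agent cannot influence, and one of $O(H)$ controlled states. Merging paths alone are harmless by [2], and chance on a tree has a quasi-polynomial cost. Together they rule out an optimally efficient planner.

### 5.2 Trees: The Quasi-Polynomial Gap Is Necessary

**Theorem 5.2.** *Let $k\ge1$, $A=2$, $H=k(64^k+1)$ and $\varepsilon=6^{-k}/20$. For every $\varepsilon$-sound bounder with budget at most $(2^k/5)^k/10$, there is a tree $\mathcal M$ with $N(\mathcal M,\varepsilon)\le2^{O(k)}$ on which the bounder outputs at least $V^*(\mathcal M)+10\varepsilon$ with probability at least $3/4$.*

Here $n=2^{O(k)}$, while the required budget is $2^{k^2-O(k)}=n^{\Omega(\log n)}$. So Theorem 4.1 is optimal as a function of $n$, up to the constant in the exponent.

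## 6 Related Work

**Heuristics in search and RL.** The closest earlier result is the theorem of Dechter and Pearl [2]. LAO\* [10] and real-time dynamic programming [11] extend heuristic search to known MDPs. For unknown MDPs, [3] gives a bias–variance decomposition for horizon shortening. Golowich and Moitra [4] and Gupta et al. [5] improve tabular regret bounds using predicted values. These works do not compare against every sound algorithm on each instance.

**Monte Carlo planning.** Sparse sampling [1], on which our empirical tree is based, is independent of the number of states but exponential in the horizon. Belomestny [12] gives recent worst-case bounds. StOP [6], TrailBlazer [7] and MDP-GapE [8] have instance-dependent bounds in terms of near-optimal nodes or gaps. Orseau et al. [13] bound deterministic search in terms of a given guiding policy. Our guide is unknown and appears only in the analysis.

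**Iterated upper bounds.** Repeatedly improving a supersolution is an idea of Chen and Glasserman [14] for optimal stopping. Chen, Ma, Liu and Yu [15] extend it to general control and prove convergence after $H+1$ rounds. For optimal stopping, Goldberg and Chen [16] obtain error $1/(k+1)$ from $k$ nested expectations, independently of the horizon. Our update is different, and its rate is governed by the instance's own complexity.

**Certificates and proof search.** The weights in Proposition 4.4 are an instance of Aaronson's randomized certificates [17]. The logarithmic number of lives parallels the halving argument that finds tree-like resolution proofs in quasi-polynomial time [18]. General resolution is hard to automate [19], which mirrors our dichotomy. Our lower bounds are information-theoretic. The construction for Theorem 5.1 combines Shamir's secret sharing [20] with the soundness argument of the sum-check protocol [21]. The level-by-level simulation for Theorem 5.2 follows a pattern used in composition theorems for query complexity [22].

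## 7 Discussion and Limitations

In tree search, one planner can exploit every consistent heuristic within a quasi-polynomial of the best possible cost, and this overhead cannot be removed. On general state graphs, no planner comes close.

The constants in HuT are far too large for practical use. The results need a simulator that can return to visited states, so they do not give an algorithm for RL without resets. They also need an optimistic, consistent heuristic. The pessimistic heuristics of [3] provide no upper bound on the value. Finally, Theorem 5.2 uses inverse-polynomial accuracy and actions that share children. We do not determine the optimal overhead at fixed accuracy, or on trees where the child identifies the action.

## A Missing Proofs

### A.1 Proof of Theorem 4.1

**Budget.** One value of $U_{t+1}$ needs at most $1+|\Sigma|RH(Am+2)$ values of $U_t$. It also needs at most $|\Sigma|RH$ expansions, each costing $Am$ calls. These quantities are polynomial in $n$, and the recursion has depth $r=O(\log(N/\varepsilon))$.

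**Accuracy of the rollouts.** Consider one run and fix $\widehat{\mathcal M}$. Imagine that every estimate at every node is computed, which does not change the law of the output. There are at most $(Am+1)^H$ nonterminal nodes. Given the earlier rounds, Hoeffding's inequality gives $|\widehat F_\sigma(s)-F_\sigma(s)|\le\eta/2$ except with probability $2e^{-R\eta^2/2}$. By a union bound, with probability at least $0.99$ we have $|\widehat D-D|\le\eta$ at all nodes in all rounds. Call this event $\mathcal E$.

**Soundness.** Let $\ell(s)=2\eta(H-d)$ at nonterminal nodes of depth $d$, and let $\ell=\widehat D=0$ at terminal nodes. If $U_t$ is consistent, then on $\mathcal E$, Proposition 4.2 gives

$$
U_t-\widehat D+\ell\ \ge\ P_a(U_t-\widehat D)-2\eta+\ell\ \ge\ P_a(U_t-\widehat D+\ell).
$$

The minimum of two consistent functions is consistent. So on $\mathcal E$, every $U_t$ is consistent and at most $h$. By Proposition 4.5(a),

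$$
U_r(s_0)\ge V^*(\widehat{\mathcal M})\ge V^*(\mathcal M)-\varepsilon
$$

with probability at least $0.98$.

**Convergence.** Fix any guide on $\widehat{\mathcal M}$, and let $e_{j,t}=\max_s(U_t-G_j)(s)$. On $\mathcal E$, Proposition 4.3 gives, for $j\ge1$,

$$
e_{j,t+1}\le\tfrac{399}{400}e_{j,t}+\tfrac1{400}e_{j-1,t}+4H\eta .
$$

Also $e_{0,t}=0$ and $e_{j,0}\le1$. By induction on $t$,

$$
e_{j,t}\le\Pr[\mathrm{Bin}(t,\tfrac1{400})<j]+4tH\eta .
$$

At $t=r$ the binomial has mean $8i$. By the Chernoff bound it is below $i$ with probability at most $e^{-i}\le\varepsilon/4$. Hence on $\mathcal E$, for every guide,

$$
U_r(s_0)\le G_i(s_0)+3\varepsilon/4. \tag{4}
$$

**Comparison.** Let $\mathcal B$ be the competitor and $u$ its output. By Proposition 4.5(b), $u>v$ has probability at most $0.11$ on the random instance $\widehat{\mathcal M}$. By Markov's inequality, with probability at least $0.85$ the instance satisfies $\Pr[u\le v\mid\widehat{\mathcal M}]\ge1/4$. Fix such an instance.

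Let $w(s)$ be the probability that $\mathcal B$ makes a call at $s$ on this instance. These weights total at most $N$. Take $\nu$ and $\Gamma$ from Proposition 4.4. The runs of $\mathcal B$ on $\widehat{\mathcal M}$ and $\widehat{\mathcal M}^\Gamma$ can be coupled to agree until a call in $\Gamma$. So on $\widehat{\mathcal M}^\Gamma$ we have $\Pr[u\le v]\ge0.25-0.1>0.1$. Soundness forces $V^*(\widehat{\mathcal M}^\Gamma)\le v+\varepsilon$. With Proposition 4.4 and (4), this gives $U_r(s_0)\le v+2\varepsilon$ on $\mathcal E$.

One run therefore fails each of the two guarantees with probability at most $0.16$. The median of three fails each with probability at most $3(0.16)^2<0.1$. ∎

### A.2 Proof of Proposition 4.2

Since $D$ vanishes at terminal nodes, we must show $D(s)\le g(s,a)+P_aD(s)$. This inequality is preserved by maxima, so fix $\sigma$ and write $F=F_\sigma$. The right side is nonnegative, so it suffices to show

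$$
\sigma\big(F(s)^2-\tfrac1{16}\big)\le g(s,a)+P_aD_\sigma(s).
$$

Let $x=P_\mu F(s)$ and $y=(1-\kappa)x$. By (2) and convexity, $F(s)^2\le\alpha+y^2$. Hence

$$
\sigma\big(F(s)^2-\tfrac1{16}\big)\le g(s)+\sigma\big(y^2-\tfrac1{16}\big). \tag{5}
$$

If $y\le1/4$, we are done. Otherwise $x>1/4$ and $\kappa=24\rho<1$, and there are two cases.

If $a$ is competitive, then $\delta(s,a)\le\rho$. Lemma B.1 gives

$$
y^2\le x^2-24\rho x^2\le x^2-6\rho x\le P_aF^2(s).
$$

If $a$ is not competitive, Lemma B.1 gives

$$
y^2\le x^2\le P_aF^2(s)+6\delta(s,a)\le P_aF^2(s)+\frac{g(s,a)-g(s)}{\sigma}.
$$

In both cases the right side of (5) is at most $g(s,a)+\sigma(P_aF^2(s)-\frac1{16})\le g(s,a)+P_aD_\sigma(s)$. ∎

### A.3 Proof of Proposition 4.3

Terminal nodes and the monotonicity of $G_j$ give $0\le e_{j-1}\le e_j\le1$. Let $\Delta=e_j-e_{j-1}$ and $X=U-G_j$. We must show $X-D\le e_j-\Delta/400+\eta$.

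If $\Delta<64\eta$, this follows from $D\ge0$. Otherwise choose $\sigma\in\Sigma$ with $\Delta/64<\sigma\le\Delta/32$, and put $J=1-F_\sigma$.

**An action that loses lives.** At a nonterminal node $s$, consider $\mu(s)$ and a competitive action attaining $\rho(s)$. By the triangle inequality for $\sqrt\delta$, one of the two, say $c$, has $\delta(P(\cdot|s,c),\nu(\cdot|s))\ge\rho/4$. Thus

$$
p(s,c)\ge\kappa,\qquad \delta(s,c)\le\rho,\qquad g(s,c)\le g(s)+6\sigma\rho\le g(s)+12\sigma\kappa .
$$

The last step uses $\rho\le2\kappa$. From (3) and $G_{j-1}\ge G_j$,

$$
X(s)\le g(s)+\kappa(e_{j-1}+12\sigma)+(1-\kappa)P_cX(s).
$$

Average this bound, with weight $1-\alpha$, and the bound $X(s)\le e_j$, with weight $\alpha$. Since $(1-\alpha)g(s)\le\alpha\sigma$,

$$
X\le\alpha(e_j+\sigma)+(1-\alpha)\big[\kappa(e_{j-1}+12\sigma)+(1-\kappa)P_cX\big]. \tag{6}
$$

**Comparison with the greedy rollout.** By (2), $J=(1-\alpha)[\kappa+(1-\kappa)P_\mu J]$. Convexity, Lemma B.1 and the inequality $6\rho(1-\kappa)\le\kappa/4$ give

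$$
J^2\le(1-\alpha)\big[\kappa+(1-\kappa)(P_\mu J)^2\big]\le(1-\alpha)\big[\tfrac54\kappa+(1-\kappa)P_cJ^2\big]. \tag{7}
$$

Let $\beta=\frac45(\Delta-11\sigma)$, so that $0\le\beta\le e_j$. We claim

$$
X\le e_j+\sigma-\beta J^2. \tag{8}
$$

At terminal nodes, $X=0$ and $J=1$, so (8) holds. Suppose it holds at the children of $s$. Note that $e_{j-1}+12\sigma=e_j+\sigma-\frac54\beta$. Then (6) gives

$$
X\le e_j+\sigma-\beta(1-\alpha)\big[\tfrac54\kappa+(1-\kappa)P_cJ^2\big],
$$

and (7) yields (8) at $s$.

**Conclusion.** If $F_\sigma(s)\ge1/2$, then $D(s)\ge3\sigma/16\ge\Delta/400$, while $X(s)\le e_j$. Otherwise $J(s)>1/2$, and (8) gives

$$
X(s)\le e_j+\tfrac{16}5\sigma-\tfrac15\Delta\le e_j-\tfrac1{10}\Delta .
$$

Both cases give the required bound. ∎

### A.4 Proof of Proposition 4.4

Let $\bar w(s)$ be the total weight in the subtree of $s$. Define $\nu(s'|s)=\bar w(s')/\bar w(s)$, with $0/0=0$.

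Give each node an independent uniform variable $\omega_s\in[0,1]$. Run an optimal controller for (3) with $i$ lives, losing a life at $s$ when $\omega_s<p(s,a)$. The episode ends at a terminal node, or on arrival at a node with no lives left. The expected value of $h$ at its end is $G_i(s_0)$.

Let $\lambda_t$ be the number of lives lost in the first $t$ steps, and put

$$
L_t=\prod_{u<t}\frac{\nu(s_{u+1}|s_u)}{P(s_{u+1}|s_u,a_u)},\qquad Z_t=\sqrt{L_t}\,\big(\tfrac{193}{192}\big)^{\lambda_t}.
$$

Write $\delta=\delta(P(\cdot|s_t,a_t),\nu(\cdot|s_t))$. Then $\sum_{s'}\sqrt{P(s'|s_t,a_t)\nu(s'|s_t)}\le1-\delta/2$. Given the past, the transition and the loss of a life are independent. So the expected one-step factor of $Z$ is at most

$$
(1-\delta/2)\big(1+p(s_t,a_t)/192\big)\le(1-\delta/2)(1+\delta/2)\le1 .
$$

Thus $Z$ is a nonnegative supermartingale with $Z_0=1$.

Call the end of the episode *exposed* if it is nonterminal and $L>1/(10N)$ there. At a nonterminal end all $i$ lives are lost. By Markov's inequality,

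$$
\Pr[\text{exposed}]\le\sqrt{10N}\,\big(\tfrac{193}{192}\big)^{-i}\le\varepsilon/4 .
$$

Now fix $\omega$. On a tree, the actions and lives along the path to a node are then determined, and so is the ratio $L(s)$. Let $d_\omega(s)$ be the probability of ending at $s$. Let $\Gamma_\omega$ consist of the nonterminal nodes with $d_\omega(s)>0$ that are not exposed. The product of the guide probabilities telescopes, so for $s\in\Gamma_\omega$,

$$
w(s)\le\bar w(s)=\bar w(s_0)\,L(s)\,d_\omega(s)\le d_\omega(s)/10 .
$$

Therefore $w(\Gamma_\omega)\le0.1$.

In $\mathcal M^{\Gamma_\omega}$, the same actions earn $h$ at every end that is not exposed, and at least $0$ at the others. Averaging over $\omega$ gives $\mathbb E\,V^*(\mathcal M^{\Gamma_\omega})\ge G_i(s_0)-\varepsilon/4$. Some $\omega$ attains at least the average. ∎

### A.5 Proof of Proposition 4.5

Fix a node and an action. Let $\tau$ be the supremum, over $y\in[0,1]$, of the empirical probability of $\{h>y\}$ minus its true probability. The Dvoretzky–Kiefer–Wolfowitz inequality [23] gives $\Pr[\tau>x]\le2e^{-2mx^2}$. Hence $\mathbb E\tau\le\sqrt{\pi/(2m)}$.

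After the largest $\lceil\tau m\rceil$ samples are replaced by $\bot$, every empirical tail is at most the true tail. Integrating over $y$ shows that the average of $h$ is then at most $P_ah(s)\le h(s)$. So the expected fraction replaced is at most $\mathbb E\tau+1/m\le2/\sqrt m$.

**(a)** Let $\widehat V^*$ be the optimal value in $\widehat{\mathcal M}$. Let $b_d$ be the supremum of $\mathbb E(V^*(s)-\widehat V^*(s))_+$ over nodes of depth $d$. At such a node, take an action that is optimal in $\mathcal M$. Sampling changes the mean of $V^*$ by at most $1/(2\sqrt m)$ in expectation. Replacement lowers it by at most $2/\sqrt m$ in expectation. The samples below each child are independent of those at the node. Hence $b_d\le b_{d+1}+3/\sqrt m$, and $b_0\le3H/\sqrt m\le0.01\varepsilon$. Markov's inequality proves (a).

**(b)** A call on $\widehat{\mathcal M}$ reads a uniformly random one of the $m$ samples. For each pair $(s,a)$, draw $N$ such indices in advance. Distinct indices point to independent draws from $P(\cdot|s,a)$ before replacement. So the $N$ answers can be coupled with $N$ true draws, failing with probability at most $N^2/(2m)+2N/\sqrt m$. These couplings are independent across pairs, and the bounder uses at most $N$ pairs. The total failure probability is at most $N^3/(2m)+2N^2/\sqrt m<0.01$. ∎

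### A.6 Proof of Corollary 4.6

At each state, with probability at least $1-\zeta$, all $A$ medians satisfy the guarantees of Theorem 4.1. An optimal action then scores at least $V^*(s)-\varepsilon$. An action with $Q^*(s,a)<V^*(s)-\zeta$ scores at most $V^*(s)-2\varepsilon$, so it is not chosen. Each step thus loses at most $2\zeta$ in expectation. Sum over the steps. ∎

### A.7 Proof of Theorem 5.1

**Construction.** Let $q=A$. A state at depth $t$ is a pair $(z,y)$ with $z\in(\mathbb F_q\setminus\{0\})^t$ and $y\in\mathbb F_q$. The root is $(\emptyset,0)$. Action $a\in\mathbb F_q$ draws a uniform $b\ne0$ and moves to $(zb,\ y+ab)$, where $zb$ denotes concatenation.

Draw independent uniform slopes $\xi_z\in\mathbb F_q$. Starting from $x_\emptyset\in\{0,1\}$, define $x_{zb}=x_z+\xi_zb$. At depth $H$ the return is $\mathbf 1\{y=x_z\}$. At all other states, $h=1$.

**Values.** If $x_\emptyset=0$, playing $a=\xi_z$ keeps $y=x_z$, so $V^*=1$. If $y\ne x_z$, the lines $y+ab$ and $x_z+\xi_zb$ agree for at most one $b$. So if $x_\emptyset=1$, then $V^*\le H/(q-1)\le0.1$.

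**Verification.** Draw a uniform input sequence. Let $\Omega$ contain all reachable nonterminal states whose first coordinate is a prefix of it. Then $|\Omega|\le Hq$. The input sequence is uniform under every policy, so Lemma B.2 applies with $C=1$ and $p_0=1/(q-1)$. It gives $N(\mathcal M,\varepsilon)\le\mathrm{poly}(H/\varepsilon)$.

**Indistinguishability.** We claim that in an input subtree of height $t$, the joint law of the values $x_z$ at any fewer than $2^t$ leaves does not depend on the value at its root.

This is vacuous for $t=0$. For $t\ge1$, at most one child subtree contains $2^{t-1}$ or more of the chosen leaves. The child subtrees are independent given their root values. By induction, the law of the chosen leaves depends only on the root value of that one child, if there is one. This value is $x+\xi b$ with $b\ne0$, which is uniform for every $x$. The claim follows.

Transitions do not depend on the hidden values, and each call reveals information about at most one leaf. Fix the bounder's random bits and the simulator's draws. Each possible transcript is then an event determined by a fixed set of fewer than $2^H$ leaves. So the output has the same law for $x_\emptyset=0$ and $x_\emptyset=1$.

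For $x_\emptyset=0$, soundness gives $u\ge0.9$ with probability at least $0.9$. The same therefore holds for some instance with $x_\emptyset=1$. ∎

### A.8 Proof of Theorem 5.2

**Construction.** Put $t_0=2^k$, $L=t_0^6$ and $\lambda=2/\sqrt L\le1/4$. The tree has $k$ levels of blocks, each of length $L+1$. A state is the sequence of outcomes so far.

In each of the first $L$ steps of a block, action $a\in\{\pm1\}$ produces independent signs $(b,b')$. Here $\Pr[b=a]=\frac12+\lambda$, and $b'$ is uniform. The last step moves to one of $K$ children uniformly, under either action. These children are the roots of the next blocks, or terminal states after $k$ blocks.

Each block root has a hidden type in $\{0,1\}$. Each state $z$ at which signs are produced has an independent uniform hidden sign $\xi_z$. The *score* $S$ of a path through a block is $\sum\xi_zb$ if the block has type $1$, and $\sum\xi_zb'$ if it has type $0$. The $K$ children at the end of this path independently receive type $1$ with probability

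$$
f(S)=\tfrac12+\tfrac14\max\{-1,\min\{1,S/\sqrt L\}\}.
$$

The return at a terminal state is its type. At all other states, $h=1$.

**Values.** In a block of type $0$, the score is a symmetric random walk under every policy, so $\mathbb Ef(S)=1/2$. In a block of type $1$, the maximum of $\mathbb Ef(S)$ is a number $\varphi$ that does not depend on the signs. Playing $a=\xi_z$ gives $S$ mean $4\sqrt L$ and variance at most $L$. By Chebyshev's inequality,

$$
\varphi\ge\tfrac89\cdot\tfrac34+\tfrac19\cdot\tfrac14>\tfrac12+\tfrac16 .
$$

Suppose the fraction of type-$1$ children were always exactly $f(S)$. Then each block would multiply the value gap between the two types by $\varphi-\frac12$. The root values $v_0,v_1$ would satisfy $v_1-v_0\ge6^{-k}=20\varepsilon$.

Call an instance *typical* if all these fractions are within $\varepsilon/k$ of $f(S)$. There are at most $k(4^LK)^k$ fractions. By Hoeffding's inequality, some $K=\mathrm{poly}(kL/\varepsilon)=2^{O(k)}$ makes the instance typical with probability at least $0.99$. By backward induction, a typical instance with root type $\theta$ has $|V^*-v_\theta|\le\varepsilon$.

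**Verification.** Let $\Omega$ be the nonterminal states on a uniformly random path. The likelihood ratio of any policy's path to the uniform path has second moment at most $(1+4\lambda^2)^{kL}\le e^{16k}$. By the Cauchy–Schwarz inequality, Lemma B.2 applies with $C=e^{16k}$. Hence $N(\mathcal M,\varepsilon)\le2^{O(k)}$.

**One block hides its type.** Fix $t\le t_0$ distinct children at the end of a block. Their paths branch at no more than $t-1$ states. At every other state on these paths where signs are produced, a single outcome $(b,b')$ is used. Replace $\xi_z$ there by $\xi_zbb'$. This preserves the uniform law of the signs. It couples the scores under the two types so that each differs by at most $2t_0$.

The function $f$ takes values in $[\frac14,\frac34]$ and is $1/(4\sqrt L)$-Lipschitz. So under the two block types, the probabilities of any list of types for these children differ by a factor of at most

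$$
(1+2t_0/\sqrt L)^{t_0}\le e^{2/t_0}.
$$

Let $p_\theta$ be the probability that the $t$-th child has type $1$, given the previous $t-1$ types and block type $\theta$. The ratio of $p_0$ and $p_1$ lies between $e^{-4/t_0}$ and $e^{4/t_0}$. Therefore

$$
|p_0-p_1|\le4/t_0\qquad\text{for }t\le t_0. \tag{9}
$$

**Composition.** Number the levels of types from $0$ at the root to $k$ at the terminal states. Transitions do not depend on the hidden variables. So a bounder with budget $T$ is an algorithm that reads at most $T$ types at level $k$.

We simulate any algorithm that reads types at level $j$ by one that reads types at level $j-1$. Given the types at level $j-1$, the blocks below them are independent. To answer a new query in a block, compute $p_0,p_1$ from that block's earlier answers, and draw a uniform $\omega\in[0,1]$. Answer $\mathbf 1\{\omega\le p_\theta\}$. Read the block's type $\theta$ only if $\omega$ lies between $p_0$ and $p_1$, or if the block has received more than $t_0$ queries.

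This simulation is exact. By (9), it multiplies the expected number of distinct types read by at most $4/t_0+1/t_0=5/t_0$.

After $k$ simulations, the root type is read with probability at most $(5/t_0)^kT\le0.1$. So the output laws under the two root types are within total variation $0.1$.

Under root type $1$, soundness gives $u\ge v_0+18\varepsilon$ with probability at least $0.9\cdot0.99$. Under root type $0$, the instance is therefore typical and $u\ge v_0+18\varepsilon$ with probability at least $0.891-0.1-0.01>3/4$. A typical instance of root type $0$ has $V^*\le v_0+\varepsilon$, so one of them proves the theorem. ∎

## B Technical Lemmas

### B.1 Squaring Absorbs a Change of Measure

**Lemma B.1.** *Let $p,p'$ be distributions on a finite set, let $f$ take values in $[0,1]$, and let $x=\mathbb E_pf$. Then $\mathbb E_{p'}f^2\ge x^2-6x\,\delta(p,p')$.*

*Proof.* Write $\delta=\delta(p,p')$ and $y=(\mathbb E_{p'}(f-x)^2)^{1/2}$. Use the identity

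$$
p-p'=(\sqrt p-\sqrt{p'})^2+2\sqrt{p'}(\sqrt p-\sqrt{p'}).
$$

With the Cauchy–Schwarz inequality, it gives

$$
-\mathbb E_{p'}(f-x)=\sum(p-p')(f-x)\le\delta+2y\sqrt\delta .
$$

Hence

$$
\mathbb E_{p'}f^2=x^2+2x\,\mathbb E_{p'}(f-x)+y^2\ge x^2-2x\delta-4xy\sqrt\delta+y^2\ge x^2-2x\delta-4x^2\delta .
$$

Since $x\le1$, the claim follows. ∎

### B.2 Instances That Are Cheap to Verify

**Lemma B.2.** *Let $\mathcal M$ be a finite instance whose nonzero transition probabilities are at least $p_0$. Suppose a random set $\Omega$ of at most $B$ nonterminal states has two properties.*

1. *Each member other than $s_0$ is a possible successor of another member.*
2. *For every policy $\pi$ and every set $E$ of nonterminal states, $\Pr_\pi[\text{visit }E]^2\le C\Pr[\Omega\cap E\ne\emptyset]$.*

*Then $N(\mathcal M,\varepsilon)\le\mathrm{poly}(A,B,C,H,1/p_0,1/\varepsilon)$.*

*Proof.* Let $\gamma=\min\{p_0/2,\ \varepsilon/(4H)\}$. The bounder has $\mathcal M$ built in. It draws $\lceil12C/\varepsilon^2\rceil$ independent copies of $\Omega$ and processes their states in order of depth. At each state it calls each action repeatedly. It tests whether the empirical law of the answers is within total variation $\gamma$ of their law in $\mathcal M$.

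If the root differs from that of $\mathcal M$, or any test fails, the bounder outputs $1$. Otherwise it outputs $V^*(\mathcal M)$. A passed test has seen every successor, because $\gamma<p_0$. So by property 1, all the required calls are allowed.

Each answer law in $\mathcal M$ has at most $1/p_0$ outcomes. By Hoeffding's inequality and a union bound over sets of outcomes, polynomially many repetitions ensure two things. On $\mathcal M$, all tests pass with probability at least $0.9$. An answer law at distance more than $2\gamma$ passes its test with probability at most $0.05$.

It remains to prove soundness. Only an instance $\mathcal M'$ with the same root and $V^*(\mathcal M')>V^*(\mathcal M)+\varepsilon$ needs checking. Let $E$ consist of the nonterminal states of $\mathcal M$ that are not nonterminal states of $\mathcal M'$, or at which some answer law differs by more than $2\gamma$. Run an optimal policy of $\mathcal M'$ in both instances, coupling the answers until $E$ is reached. This gives

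$$
V^*(\mathcal M')\le V^*(\mathcal M)+2\gamma H+\max_\pi\Pr_\pi[\text{visit }E\text{ in }\mathcal M].
$$

The last term must exceed $\varepsilon/2$. By property 2, each copy of $\Omega$ meets $E$ with probability at least $\varepsilon^2/(4C)$. Some copy therefore meets $E$ with probability at least $1-e^{-3}>0.95$. Given this, the bounder outputs $1$ with probability at least $0.95$. It is thus $\varepsilon$-sound. ∎
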